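# Which Design Covariances Make Low-Rank Debiasing Free of Curvature Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-step inference in low-rank regression projects onto an estimated tangent space. With an efficient pilot estimator, this leaves a second-order bias proportional to the mean curvature of the low-rank manifold in the covariance metric. We determine all design covariances for which this bias vanishes, for tensors of any order and any fixed Tucker rank that is deficient in every mode. The bias vanishes exactly when the Fisher information of the model coincides with that of a Kronecker design. For matrices and third-order tensors, the covariance must then be a Kronecker product. Exceptions exist precisely when the order is at least four and at least three ranks equal one, and we list them all. For matrices, we also prove matching dimension-free bounds between the mean squared curvature and the distance to the nearest Kronecker product. In a high-dimensional example, an arbitrarily small fixed departure from separability sends the coverage of the Wald interval to zero, although the covariance is known.

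*Key words and phrases:* Covariance-weighted projection; Kronecker covariance; Minimal submanifold; Second-order bias; Tucker tensor regression.

## 1. Introduction

Regression with matrix- or tensor-valued covariates is often made tractable by a rank constraint. Consider

$$y_i=\langle Z_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $\Theta^*\in\mathbb R^{p_1\times\cdots\times p_K}$ lies on the manifold $\mathcal M_{\boldsymbol r}$ of tensors with Tucker rank $\boldsymbol r=(r_1,\dots,r_K)$. The target is a linear functional $\Delta_A=\langle A,\Theta^*\rangle$.

Ke et al. (2026) estimate $\Delta_A$ by a one-step correction, using the projection onto the tangent space in the metric of the design covariance $\Sigma$. Estimating that space adds a *feasibility term* to the error. Their general theorem assumes this term to be negligible, and they give sufficient conditions when $\Sigma$ is a mode-wise Kronecker product. Their Remark 5 presents the Kronecker structure as a device for obtaining explicit formulas and checkable conditions.

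We ask for which covariances the feasibility term is centered to leading order, for every signal and every loading. The answer shows that Kronecker structure is necessary for this property, apart from one explicit family of exceptions.

### 1.1 Related work

Inference for low-rank models under isotropic designs or uniform sampling is developed by Chen et al. (2019), Xia and Yuan (2021), Xia et al. (2022) and Ma and Xia (2024). Li et al. (2026) treat anisotropic information and trace a difficulty to its failure to commute with the tangent projection. Zhong and Ling (2026) bound second-order remainders of low-rank estimators. These results give sufficient conditions for inference. They do not identify the designs under which the second-order bias cancels.

The connection between bias and curvature is classical in nonlinear regression (Box, 1971; Bates and Watts, 1980). The closest work to ours is geometric. For the Frobenius inner product, the mean curvature vanishes on matrices of fixed rank (Bordemann et al., 2021; Kozhasov, 2021) and on every Tucker manifold (Heaton et al., 2020, Theorem 1.1). Mode-wise whitening extends this to Kronecker metrics, so that implication is theirs. Recent work studies stability and area minimization in the same metric (Cui, 2026; Cui et al., 2026). We know of no earlier converse or quantitative version.

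Our exceptions come from quadrics that vanish on all tangent spaces. For rank-one tensors such quadrics are known (Landsberg and Weyman, 2007; Oeding and Raicu, 2014). Their effect here resembles the non-rigidity of minimal immersions of spheres from degree four onward (do Carmo and Wallach, 1971). The example in Section 4 is motivated by Chen et al. (2021), who show how dependence between transposed entries affects eigenvalue bias.

### 1.2 Contributions

(1) We classify the covariances for which a given Tucker manifold has zero mean curvature (Theorem 1). Vanishing is assumed at a single rank, and $\Sigma$ may be any positive definite operator.

(2) For matrices, we determine the mean squared curvature up to constants that depend only on the condition number of $\Sigma$ (Theorem 2).

(3) We show that the distinction affects first-order inference in high dimensions (Theorem 3). A Wald interval that is valid for $N\gg p^{4/3}$ under an isotropic design requires $N\gg p^2$ after a small non-Kronecker perturbation.

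### 1.3 Organization and notation

Section 2 relates bias to curvature. Section 3 states the classification and the quantitative bounds, Section 4 gives the example, and Section 5 concludes. All proofs are in the Supplementary Material below.

We treat $\Sigma$ as an operator on tensors and put $\langle X,X'\rangle_\Sigma=\langle X,\Sigma X'\rangle$. It is *separable* if $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_K$ with positive definite factors, listed in mode order. The symbol $\perp$ and the projections $\Pi_U$ and $\Pi_U^\perp=I-\Pi_U$ are Euclidean. The pseudoinverse of a matrix is $\Theta^+$. Throughout, $K\ge2$ and

$$1\le r_k<p_k,\qquad r_k\le\prod_{j\ne k}r_j,\qquad k=1,\dots,K.\tag{1.2}$$

The second condition only says that $\mathcal M_{\boldsymbol r}$ is nonempty.

## 2. Covariance-weighted curvature and bias

### 2.1 General setup

The observations are i.i.d., and $\Sigma=\mathbb E(Z_i\otimes Z_i)$ is positive definite. The errors are independent of the covariates, with mean zero and variance $\sigma^2$. Let $T_\Theta$ be the tangent space of $\mathcal M_{\boldsymbol r}$ at $\Theta$, and let $P_{\Sigma,\Theta}$ be the $\Sigma$-orthogonal projection onto it.

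The *standard Gaussian* on a subspace is the random vector with independent $N(0,1)$ coordinates in a $\Sigma$-orthonormal basis. If $X$ is standard Gaussian on $T_{\Theta^*}$, then $\sigma X$ is the efficient limit law under normal errors.

Parametrize the manifold near $\Theta$ by $X\mapsto\Theta+X+q_\Theta(X)+O(\|X\|_F^3)$, where $X\in T_\Theta$ and $q_\Theta$ is quadratic. Modulo $T_\Theta$, the map $q_\Theta$ does not depend on the parametrization. The mean curvature vector is

$$H_\Sigma(\Theta)=2(I-P_{\Sigma,\Theta})\,\mathbb E\,q_\Theta(X),\qquad X\text{ standard Gaussian on }T_\Theta.\tag{2.1}$$

### 2.2 One-step debiasing

Let $N=2n$. Compute a pilot $\widehat\Theta\in\mathcal M_{\boldsymbol r}$ and a covariance estimate $\widehat\Sigma$ from one half of the sample. Put $\widehat P=P_{\widehat\Sigma,\widehat\Theta}$ and $\widehat\Phi=\widehat P\widehat\Sigma^{-1}A$. On the other half, compute

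$$\widehat\Delta_A^{(1)}=\langle A,\widehat\Theta\rangle+\frac1n\sum_i\langle\widehat\Phi,Z_i\rangle\big(y_i-\langle Z_i,\widehat\Theta\rangle\big).$$

Exchanging the halves and averaging gives the estimator $\widehat\Delta_A$ of Ke et al. (2026). The feasibility term is $\mathrm{Fe}_A=\langle A,\widehat P\Theta^*-\Theta^*\rangle$. The classical curvature expansion takes the following form.

**Proposition 1.** (a) If $\widehat\Sigma=\Sigma$, then $\mathbb E(\widehat\Delta_A^{(1)}\mid\widehat\Theta)-\Delta_A=\mathrm{Fe}_A$.

(b) Let the dimensions be fixed. Suppose that $\widehat\Sigma\to\Sigma$ in probability and $\sqrt n(\widehat\Theta-\Theta^*)\xrightarrow{d}\sigma X$, with $X$ standard Gaussian on $T_{\Theta^*}$. Then $n\,\mathrm{Fe}_A$ and $n(I-P_{\Sigma,\Theta^*})(\widehat\Theta-\Theta^*)$ converge in distribution. Their limits have respective means

$$-\frac{\sigma^2}{2}\langle A,H_\Sigma(\Theta^*)\rangle\qquad\text{and}\qquad\frac{\sigma^2}{2}H_\Sigma(\Theta^*).$$

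These means are the same for all efficient pilots on the manifold. We call $\Sigma$ *bias-free at rank $\boldsymbol r$* if $H_\Sigma\equiv0$ on $\mathcal M_{\boldsymbol r}$.

### 2.3 Tucker tensors

Let $U_k$ be the mode-$k$ subspace of $\Theta$, and let $\mathcal C=U_1\otimes\cdots\otimes U_K$. Use the chart $(\Theta+D)\times_{k=1}^K(I+\xi_k)$, where $D\in\mathcal C$ and $\xi_k:U_k\to U_k^\perp$ is linear. With $L_k=\{\Theta\times_k\xi_k\}$, we have $T_\Theta=\mathcal C\oplus L_1\oplus\cdots\oplus L_K$ and

$$X=D+\sum_k\Theta\times_k\xi_k,\qquad q_\Theta(X)=\sum_kD\times_k\xi_k+\sum_{j<k}\Theta\times_j\xi_j\times_k\xi_k.$$

The terms of $q_\Theta$ lie in different blocks of $\bigotimes_k(U_k\oplus U_k^\perp)$. Hence $H_\Sigma(\Theta)=0$ if and only if

$$\mathbb E(D\times_k\xi_k)\in L_k\ \text{ for all }k,\qquad\mathbb E(\Theta\times_j\xi_j\times_k\xi_k)=0\ \text{ for all }j\ne k.\tag{2.2}$$

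For a matrix with column space $U$ and row space $V$, one may take

$$q_\Theta(X)=\Pi_U^\perp X\Theta^+X\Pi_V^\perp.\tag{2.3}$$

## 3. Theoretical analysis

### 3.1 Classification of bias-free covariances

Let $\mathcal N_{\boldsymbol r}$ be the span of the operators $\Xi_1\otimes\cdots\otimes\Xi_K$ with the following properties: each factor is symmetric or skew-symmetric, the number of skew factors is even, and at least three skew factors belong to modes with $r_k=1$.

**Theorem 1 (Classification).** Under (1.2), the following are equivalent for a positive definite $\Sigma$.

(i) $\Sigma$ is bias-free at rank $\boldsymbol r$.

(ii) There is a separable $\Sigma_0$ such that $\langle\cdot,\cdot\rangle_\Sigma=\langle\cdot,\cdot\rangle_{\Sigma_0}$ on every tangent space of $\mathcal M_{\boldsymbol r}$.

(iii) $\Sigma=\Sigma_0+\Xi$, with $\Sigma_0$ separable and $\Xi\in\mathcal N_{\boldsymbol r}$.

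If these conditions fail, then $H_\Sigma(\Theta)\ne0$ for almost every $\Theta\in\mathcal M_{\boldsymbol r}$.

Condition (ii) says that the model has the Fisher information of a separable design.

**Corollary 1.** (a) If $K\le3$, or if at most two ranks equal one, then $\Sigma$ is bias-free if and only if it is separable.

(b) In every other case, non-separable bias-free covariances exist.

(c) In tensor completion with positive sampling probabilities, the design is bias-free if and only if the $K$ indices are sampled independently.

**Remark 1.** The smallest exception has $K=4$, $p_k=2$ and $r_k=1$. It is $\Sigma=I+tJ^{\otimes4}$, where $0<|t|<1$ and $J=e_1e_2^\top-e_2e_1^\top$.

### 3.2 Size of the bias in matrix regression

For $p\times q$ covariates, let $\operatorname{sep}(\Sigma)=\min_{A,B}\|\Sigma-A\otimes B\|_F$, where $A$ is $p\times p$ and $B$ is $q\times q$. It vanishes exactly when $\Sigma$ is separable.

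**Theorem 2 (Curvature measures non-separability).** Let $I\preceq\Sigma\preceq\kappa I$, and let $\Theta_0$ have rank $r$, with $1\le r<\min(p,q)$. Put $\Theta=O_1\Theta_0O_2^\top$, where $O_1,O_2$ are independent Haar orthogonal matrices. Then

$$\mathbb E\|H_\Sigma(\Theta)\|_F^2\asymp\|\Theta_0^+\|_F^2\Big(1-\frac rp\Big)\Big(1-\frac rq\Big)\frac{\operatorname{sep}(\Sigma)^2}{pq},$$

where the constants in both directions depend only on $\kappa$.

**Remark 2.** Since $\operatorname{sep}(\Sigma)^2\le\kappa^2pq$, the mean squared curvature at a randomly oriented signal with fixed singular values stays bounded as the dimensions grow. At particular signals, $\|H_\Sigma\|_F$ can be of order $\sqrt p$, as the next section shows.

## 4. A high-dimensional example

Let $Z_i$ be centered Gaussian $p\times p$ matrices with covariance $\Sigma X=X+\tau X^\top$, where $|\tau|<1$. Each off-diagonal entry then has correlation $\tau$ with its transposed entry. Let the errors be Gaussian, and let $\Theta^*=\lambda uu^\top$ with $\|u\|=1$ and $\lambda>0$. By (2.3),

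$$H_\Sigma(\Theta^*)=-\frac{2\tau}{\lambda(1-\tau^2)}(I_p-uu^\top).$$

The target is $\operatorname{tr}\Theta^*$, so $A=I_p$. Use rank-one least squares pilots and the true $\Sigma$ and $\sigma$. Put $\widehat V=\sigma^2\|\widehat\Phi\|_\Sigma^2$, computed from either half, and $T_N=\sqrt N\,\widehat V^{-1/2}(\widehat\Delta_A-\Delta_A)$.

**Theorem 3 (Loss of coverage).** Fix $\tau,\lambda,\sigma$, and let $p\to\infty$ and $N/p\to\infty$. There are variables $G_N\xrightarrow{d}N(0,1)$ such that the following hold.

(a) If $\tau=0$, then $T_N=G_N+O_p(p^2N^{-3/2})+o_p(1)$.

(b) If $\tau\ne0$, then

$$T_N=G_N+\{1+o_p(1)\}\frac{2\tau\sigma}{\lambda(1-\tau)\sqrt{1+\tau}}\frac p{\sqrt N}+o_p(1).$$

In particular, for $p^{4/3}\ll N\ll p^2$, the coverage of the Wald interval tends to its nominal level when $\tau=0$, and to zero for every $\tau\ne0$.

**Remark 3.** Part (b) shows that the negligibility condition (3.16) of Ke et al. (2026) can fail with a known, well-conditioned covariance and a least squares pilot. The result concerns this estimator and is not a lower bound for all procedures.

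## 5. Conclusion

Curvature bias vanishes on a Tucker manifold exactly when its Fisher information is that of a separable design. For matrices, its average size is governed by the distance to separability. We have not treated modes with $r_k=p_k$, and the quantitative bounds are proved only for matrices.

## Supplementary Material

### S1. Proof of Proposition 1

The conditional mean in (a) is

$$\langle A,\widehat\Theta\rangle+\langle\widehat\Phi,\Theta^*-\widehat\Theta\rangle_\Sigma=\langle A,\widehat\Theta+\widehat P(\Theta^*-\widehat\Theta)\rangle=\langle A,\widehat P\Theta^*\rangle,$$

because $\widehat P\widehat\Theta=\widehat\Theta$.

For (b), take $\Theta,\Theta'\in\mathcal M_{\boldsymbol r}$ near $\Theta^*$, and let $P=P_{\Sigma',\Theta}$ with $\Sigma'$ near $\Sigma$. Locally uniformly,

$$(I-P)(\Theta'-\Theta)=(I-P)\,q_\Theta\{P(\Theta'-\Theta)\}+O(\|\Theta'-\Theta\|_F^3).$$

Apply this to $(\Theta,\Theta',\Sigma')=(\Theta^*,\widehat\Theta,\Sigma)$ and to $(\widehat\Theta,\Theta^*,\widehat\Sigma)$. Both $n(I-P_{\Sigma,\Theta^*})(\widehat\Theta-\Theta^*)$ and $n(I-\widehat P)\Theta^*$ converge in distribution to $\sigma^2(I-P_{\Sigma,\Theta^*})q_{\Theta^*}(X)$. Now use (2.1). ∎

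### S2. Proof of Theorem 2

In this section all norms are Frobenius norms, and constants depend only on $\kappa$. For an operator $M$ on $\mathbb R^p\otimes\mathbb R^q$, let $\overline M$ be its partial trace over the first mode, divided by $p$. Then $I\otimes\overline M$ is the operator of the form $I\otimes b$ nearest to $M$.

**Lemma 1.** For a uniformly random $r$-dimensional subspace $U\subset\mathbb R^p$,

$$\mathbb E\|(\Pi_U^\perp\otimes I)M(\Pi_U\otimes I)\|^2\asymp\frac{r(p-r)}{p^2}\|M-I\otimes\overline M\|^2,$$

with absolute constants.

*Proof.* Work entrywise in the second mode and subtract a multiple of $I$. It then suffices to treat a traceless $p\times p$ matrix $M$. For a uniform unit vector $x$, the left side equals

$$\frac{r(p-r)}{p-1}\,\mathbb E\{\|Mx\|^2-(x^\top Mx)^2\}=\frac{r(p-r)}{p-1}\Big\{\frac{\|M\|^2}p-\frac{\|M+M^\top\|^2}{2p(p+2)}\Big\}.$$

The last expression in braces lies between $\|M\|^2/(p+2)$ and $\|M\|^2/p$. ∎

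*Averaging over the core.* Let $U,V$ be the singular subspaces of $\Theta$. Put $X_{21}=\Pi_U^\perp X\Pi_V$, $X_{12}=\Pi_UX\Pi_V^\perp$ and $\Gamma=\operatorname{Cov}(X_{21},X_{12})$. The operator $\Gamma$ depends only on $U$ and $V$.

Given $U$ and $V$, the $r^2$ coordinates of $\Theta^+$ are orthogonal random variables, each with second moment $\|\Theta_0^+\|^2/r^2$. Also, $\|R\|\le\|(I-P_{\Sigma,\Theta})R\|\le\sqrt\kappa\|R\|$ for $R\perp T_\Theta$. Thus (2.3) gives

$$\mathbb E\big(\|H_\Sigma(\Theta)\|^2\mid U,V\big)\asymp r^{-2}\|\Theta_0^+\|^2\|\Gamma\|^2.\tag{S1}$$

*Averaging over $U$.* Let $Q$ be the $\Sigma$-orthogonal projection onto $\mathbb R^p\otimes V$. Then $X=QX+(I-Q)X_{12}$, and $QX$ is independent of $X_{12}$. Therefore $\Gamma=-(\Pi_U^\perp\otimes I)Q\operatorname{Cov}(X_{12})$. The last covariance has spectrum in $[\kappa^{-1},1]$ on $U\otimes V^\perp$, and $Q$ fixes $U\otimes V$. By Lemma 1,

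$$\mathbb E(\|\Gamma\|^2\mid V)\asymp\frac{r(p-r)}{p^2}\,\epsilon_V^2,\qquad\epsilon_V=\|Q-I\otimes\overline Q\|.\tag{S2}$$

*Averaging over $V$.* Put $B=\overline\Sigma$, so that $I\preceq B\preceq\kappa I$. Let $\Sigma_V$ be the compression of $\Sigma$ to $\mathbb R^p\otimes V$, and define

$$M_V=(I\otimes\Pi_V)\Sigma(I\otimes B^{-1}\Pi_V^\perp)=\Sigma_VQ(I\otimes B^{-1}\Pi_V^\perp).$$

We claim that $\epsilon_V\asymp\|M_V\|$.

Let $b$ be the $B$-orthogonal projection onto $V$. Since $bB^{-1}\Pi_V^\perp=0$, we may replace $Q$ by $Q-I\otimes b$ in the last display. That difference vanishes on $\mathbb R^p\otimes V$, so $\epsilon_V\le\|Q-I\otimes b\|\le\kappa\|M_V\|$.

Conversely, $M_V=\Sigma_V(I\otimes c)+R$, where $c=\overline QB^{-1}\Pi_V^\perp$ has range in $V$ and $\|R\|\le\kappa\epsilon_V$. As $\overline{M_V}=0$, taking the inner product with $I\otimes c$ gives $\|I\otimes c\|\le\|R\|$. Hence $\|M_V\|\le\kappa(\kappa+1)\epsilon_V$, which proves the claim.

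Lemma 1, transposed and applied in the second mode to $\Sigma(I\otimes B^{-1})$, now gives

$$\mathbb E\,\epsilon_V^2\asymp\frac{r(q-r)}{q^2}\min_A\|\Sigma-A\otimes B\|^2.\tag{S3}$$

Finally, let $A_0\otimes B_0$ attain $s=\operatorname{sep}(\Sigma)$. Taking partial traces shows that $B$ is within $s/\sqrt p$ of the line through $B_0$. Since $\|B\|\ge\sqrt q$, the sine of their angle is at most $s/\sqrt{pq}$. Moreover, $\|A_0\otimes B_0\|\le\|\Sigma\|\le\kappa\sqrt{pq}$. Thus

$$s\le\min_A\|\Sigma-A\otimes B\|\le(1+\kappa)s.$$

Combining this with (S1)–(S3) proves the theorem. ∎

In particular, a bias-free covariance for matrices is separable. We use this repeatedly below.

### S3. Proofs of Theorem 1 and Corollary 1

#### S3.1 Preliminaries

Conditioning a standard Gaussian to lie in a subspace gives the standard Gaussian on that subspace. On $S_0\oplus S_1\oplus S_2$, its components in $S_1$ and $S_2$ are independent exactly when these spaces are *orthogonal modulo $S_0$*. This means that their residuals after $\Sigma$-projection onto $S_0$ are $\Sigma$-orthogonal.

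Call a positive definite form on $E\otimes E'$ *split* if it is a tensor product of two positive definite forms.

**Lemma 2.** (a) Let $g$ be positive definite on $E\otimes E'$, and let $\mathcal X,\mathcal Y$ be spanning sets of nonzero vectors in $E$. Suppose each pair $(x,y)\in\mathcal X\times\mathcal Y$ lies in a subspace $E_0$ such that $g$ is split on $E_0\otimes E'$. Then $g$ is split.

(b) Every linear hyperplane of $s\times t$ matrices, with $s\ge\max(t,2)$, contains a matrix of rank $t$.

*Proof.* (a) Put $g_{xy}=g(x\otimes\cdot,y\otimes\cdot)$. For each pair, $g_{xx},g_{xy},g_{yy}$ are multiples of one positive definite form, and $g_{xx},g_{yy}\ne0$. The same form therefore serves for all pairs. Bilinearity finishes the proof.

(b) The case $t=1$ is clear. Otherwise restrict to a $t\times t$ block and make the defining functional diagonal by changes of bases. A cyclic permutation matrix then lies in its kernel. ∎

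#### S3.2 Necessity when $K\ge3$ and all ranks are at least two

Assume (i), and order the modes so that $2\le r_1\le\cdots\le r_K$. We prove that $\Sigma$ is separable. The plan is to let the last mode lose rank, apply the matrix case to the part of the curvature that blows up, and deduce that the $\xi_k$ are independent.

Fix arbitrary subspaces $U_j$ of dimension $r_j$ for $j<K$. Put $\mathcal U=\bigotimes_{j<K}U_j$ and $\nu=\dim\mathcal U$. View elements of $\mathcal U\otimes\mathbb R^{p_K}$ as $\nu\times p_K$ matrices. Complements of subspaces of $\mathcal U$ are taken in $\mathcal U$.

Let $\Theta\in\mathcal U\otimes\mathbb R^{p_K}$ have rank $r_j$ in each mode $j<K$. Write the standard Gaussian on $(\mathcal U\otimes\mathbb R^{p_K})\oplus L_1\oplus\cdots\oplus L_{K-1}$ as

$$Y+X_1+\cdots+X_{K-1},\qquad X_j=\Theta\times_j\xi_j.$$

The law of $(Y,\xi_1,\dots,\xi_{K-1})$ is nondegenerate and continuous in $\Theta$. Let $\mathbb E_{W,U}$ denote expectation given $\Pi_W^\perp Y\Pi_U^\perp=0$.

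If $\Theta\in\mathcal M_{\boldsymbol r}$ has column space $W$ and row space $U$, this conditioning produces the standard Gaussian on $T_\Theta$. For distinct $j,l<K$, (2.2) therefore gives

$$\mathbb E_{W,U}\big(\Pi_W^\perp Y\Theta^+Y\Pi_U^\perp\big)=0,\tag{S4}$$

$$\mathbb E_{W,U}\{(Y\alpha)\times_j\xi_j\}=0\qquad(\alpha\perp U),\tag{S5}$$

$$\mathbb E_{W,U}(w\times_j\xi_j\times_l\xi_l)=0\qquad(w\in W).\tag{S6}$$

Steps 1–5 assume $r_K<\nu$. Step 6 also covers $r_K=\nu$.

**Step 1: passing to the boundary.** Put

$$F=U_1\otimes\cdots\otimes U_{K-2},\qquad\rho=\dim F,\qquad d=r_{K-1},\qquad m=\lceil d/\rho\rceil.$$

Then $m<d\le r_K$ and $\nu-m>d$. Fix an $m$-dimensional $U_0\subset\mathbb R^{p_K}$, and put $\overline Y=Y\Pi_{U_0}^\perp$. A *boundary point* is a tensor $\Theta_0\in\mathcal U\otimes U_0$ of rank $(r_1,\dots,r_{K-1},m)$. Denote its column space by $W_0$. Step 2 exhibits such points, so they are dense in $\mathcal U\otimes U_0$.

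Take any $W\supset W_0$ and $U\supset U_0$ of dimension $r_K$. Take $\Psi\in(W\cap W_0^\perp)\otimes(U\cap U_0^\perp)$ of rank $r_K-m$. For small $\epsilon\ne0$, the tensor $\Theta_0+\epsilon\Psi$ lies in $\mathcal M_{\boldsymbol r}$ and has pseudoinverse $\Theta_0^++\epsilon^{-1}\Psi^+$.

Letting $\epsilon\to0$ shows that (S5) and (S6) hold at $\Theta_0$ for *all* such $W$ and $U$. It also gives (S4) with $\Psi^+$ in place of $\Theta^+$. By (2.3), this says that the inverse covariance of $\Pi_{W_0}^\perp\overline Y$ is bias-free at rank $r_K-m$. By Theorem 2,

$$\operatorname{Cov}(\overline Y)\text{ is split on }W_0^\perp\otimes U_0^\perp.\tag{S7}$$

We next record a consequence of (S5). Suppose that $\operatorname{Cov}(\overline Y)=b\otimes a$ on $\mathcal D\otimes U_0^\perp$, where $W_0^\perp\subset\mathcal D\subset\mathcal U$. Fix $j<K$, $\alpha\perp U_0$ and $\beta\perp U_j$, and define

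$$c(\omega)=\mathbb E\{(\omega^\top Y\alpha)\,\xi_j^\top\beta\}\in U_j.$$

We claim that, for every $y\in\bigotimes_{l\ne j,K}U_l$ with $U_j\otimes y\subset\mathcal D$,

$$b(\omega,c(\omega)\otimes y)=0\qquad\text{for all }\omega\in W_0^\perp.\tag{S8}$$

To see this, choose $U\perp\alpha$ and a $b$-orthonormal basis $(\omega_i)$ of $W^\perp$. For $x\in\mathcal D$, the regression of $x^\top Y\alpha$ on $\Pi_W^\perp Y\Pi_U^\perp$ is $\sum_ib(\omega_i,x)\,\omega_i^\top Y\alpha$. Testing (S5) against $\beta\otimes y$ gives

$$\sum_ib(\omega_i,c(\omega_i)\otimes y)=\mathbb E\langle Y\alpha,\xi_j^\top\beta\otimes y\rangle.$$

The right side does not depend on $W$. So the quadratic form in (S8) has the same $b$-trace on all subspaces of $W_0^\perp$ of dimension $\nu-r_K$. Since $0<\nu-r_K<\nu-m$, it is a multiple of $b$. Since $\nu-m>r_j$, some nonzero $\omega\in W_0^\perp$ is $b$-orthogonal to $U_j\otimes y$. The multiple is therefore zero.

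**Step 2: a family of boundary points.** Fix a basis $e_1,\dots,e_m$ of $U_0$. Let $F_1=\cdots=F_{m-1}=F$. Fix $F_m\subset F$ of dimension $d-(m-1)\rho$, chosen generically if $m=1$. A *block point* is

$$\Theta_0=\sum_{i=1}^mM_i\otimes e_i,$$

where $U_{K-1}=B_1\oplus\cdots\oplus B_m$, $\dim B_i=\dim F_i$, and $M_i\in F_i\otimes B_i$ is invertible. Block points are boundary points, with $W_0=\operatorname{span}(M_1,\dots,M_m)$. They all have the same space $L_{K-1}=\sum_iF_i\otimes U_{K-1}^\perp\otimes e_i$.

Fix $B_1$. The matrices $M_i$ can then be perturbed freely within $\mathcal U_1=F_1\otimes B_1$ and $\mathcal U_i=F_i\otimes U_{K-1}$, $i\ge2$. In each case $W_0\cap\mathcal U_i$ has codimension at least two in $\mathcal U_i$:

- For $i=1$, the codimension is $(\dim F_1)^2-1\ge3$.
- For $i\ge2$ with $F_i=F$, it is $\nu-m>d$.
- For $i=m\ge2$ with $F_m\ne F$, the intersection is $\mathbb RM_m$, and $\dim\mathcal U_m\ge d\ge3$.

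A generic pair $\omega,\omega'\in W_0^\perp$ thus restricts to linearly independent functionals on every $\mathcal U_i$. Consequently, every nearby pair is orthogonal to the space $W_0$ of some nearby block point with the same $B_1$. Lemma 2(a) gives the following.

> (∗) If one fixed nondegenerate covariance on $\mathcal U\otimes U_0^\perp$ satisfies (S7) for all block points with a given $B_1$, then it is split.

**Step 3: the first $K-2$ modes decouple.** We show that, at every boundary point, each $\xi_j$ with $j\le K-2$ is independent of $\overline Y$ and of the other $\xi_l$.

*The case $K\ge4$.* Here $r_j\le\rho/2$, so $\nu/r_j\ge2d$. Also $mr_j\le d$: this is clear for $m=1$, and otherwise follows from $m<2d/\rho$. The condition $U_j\otimes y\subset W_0^\perp$ imposes at most $mr_j$ linear equations on $y$. It therefore has two linearly independent solutions $y,y'$.

Polarizing (S8), with $\mathcal D=W_0^\perp$, gives

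$$b(\omega,c(\omega')\otimes y)+b(\omega',c(\omega)\otimes y)=0.$$

If $\omega$ is $b$-orthogonal to $U_j\otimes y$, the choice $\omega'=c(\omega)\otimes y$ yields $c(\omega)=0$. The same holds for $y'$, and the two $b$-orthogonal complements span $W_0^\perp$. Hence $\xi_j$ is independent of $\Pi_{W_0}^\perp\overline Y$.

The conditioning can now be dropped from (S5) and (S6) for this $j$. Then (S6) holds for all $w\in\mathcal U$, so $\xi_j$ is independent of every other $\xi_l$.

Write $\Pi_{W_0}Y\alpha=\sum_iz_iM_i$ in a basis $(M_i)$ of $W_0$. By (S5), $\sum_iM_i\times_j\mathbb E(z_i\xi_j)=0$. At a generic boundary point, the $mr_j$ rows of the mode-$j$ unfoldings of the $M_i$ are linearly independent, so $\mathbb E(z_i\xi_j)=0$. Thus $\xi_j$ is independent of $\overline Y$ at generic boundary points, and at all of them by continuity.

*The case $K=3$.* Here $F_1=F=U_1$. At a block point, replace $M_i$ by $tM_i$ for $i\ge2$, and let $t\to0$. The spaces $W_0$ and $L_2$ do not change, while $L_1\to U_1^\perp\otimes B_1\otimes e_1$. In the limit, $X_1=\xi_1M_1\otimes e_1$.

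The limiting law of $(\overline Y,X_1,X_2)$ is the same for all block points with a given $B_1$. It inherits (S7), and (S5) for $j=1$. By (∗), the covariance of $\overline Y$ is split, say $b\otimes a$.

View $b\omega$ as an $r_1\times r_2$ matrix. Then (S8) reads $c(\omega)^\top(b\omega)=0$ for $\omega\perp W_0$. By Step 2, every $\omega$ in some open set is orthogonal to one of the available spaces $W_0$. For generic such $\omega$, the matrix $b\omega$ has rank $r_1$, so $\omega^\top Y\alpha$ is uncorrelated with $X_1$. Hence $X_1$ is independent of $\overline Y$ in the limit.

Next write $\xi_2=\eta+t^{-1}\eta'$, where $\eta$ vanishes on $B_2\oplus\cdots\oplus B_m$ and $\eta'$ vanishes on $B_1$. Then $(\eta,\eta')$ are coordinates of $X_2$ that do not involve $t$. Multiplying (S6) by $t$ and passing to the limit gives $\mathbb E(\xi_1w\eta'^\top)=0$ for all $w\in\mathcal U$. So $X_1$ is independent of $\eta'$. Taking instead $w=M_1$ in (S6) gives, in the limit,

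$$\mathbb E\{(\xi_1M_1)\,M_1^{-1}\,(M_1\eta^\top)\}=0.$$

The outer factors are components of $X_1$ and $X_2$, so their joint law does not depend on $M_1$. The matrices $M_1^{-1}$ span $B_1\otimes U_1$. Hence $X_1$ is also independent of $\eta$.

We have shown that $U_1^\perp\otimes B_1\otimes e_1$ is orthogonal to $(\mathcal U\otimes\mathbb R^{p_3})+L_2$ modulo $\mathcal U\otimes U_0$. Vary $B_1$, then $F_m$, and then the basis $(e_i)$. It follows that

$$U_1^\perp\otimes U_2\otimes U_0\quad\text{and}\quad(\mathcal U\otimes\mathbb R^{p_3})+(U_1\otimes U_2^\perp\otimes U_0)$$

are orthogonal modulo $\mathcal U\otimes U_0$. This proves the assertion at every boundary point.

**Step 4: mode $K-1$ decouples.** By Step 3, conditioning on $X_1=\cdots=X_{K-2}=0$ does not change the law of $(\overline Y,X_{K-1})$. This law is therefore the same at all block points. By (∗), $\operatorname{Cov}(\overline Y)=b\otimes a$.

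For $j=K-1$, (S8) reads $(b\omega)c(\omega)=0$ for $\omega\perp W_0$, where $b\omega$ is a $\rho\times d$ matrix. Write $b\omega=\sum_iw_i$ with $w_i\in F\otimes B_i$. Write $c(\omega)=\sum_ic_i$ with $c_i\perp B_l$ for all $l\ne i$.

Rescaling $M_i$ by $t_i$ preserves $W_0$ and divides $c_i$ by $t_i$. Thus $w_ic_i=0$ for each $i$ separately. If every $w_i$ has rank $\dim B_i$, it follows that $c(\omega)=0$.

Now fix the spaces $B_i$ and the matrix $M_m$, and take a generic $\omega\perp M_m$. As $\omega$ varies in this hyperplane, $w_i$ ranges over a subspace of codimension at most one. By Lemma 2(b), all the $w_i$ have full rank. The same lemma lets us choose invertible $M_1,\dots,M_{m-1}$ orthogonal to $\omega$.

Hence $\omega^\top Y\alpha$ is uncorrelated with $X_{K-1}$ for generic, and so for all, $\omega\perp M_m$. Two non-proportional choices of $M_m$ show that $X_{K-1}$ is independent of $\overline Y$ at block points.

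**Step 5: mode $K$ splits off.** At a block point, $\overline Y$ is independent of all the $X_j$. It therefore has the law of $Y'\Pi_{U_0}^\perp$, where $Y'$ is standard Gaussian on $\mathcal U\otimes\mathbb R^{p_K}$. So $\operatorname{Cov}(Y')$ is split on $\mathcal U\otimes U_0^\perp$ for every $U_0$.

Since $p_K-m\ge2$, Lemma 2(a) shows that $\operatorname{Cov}(Y')$ is split. So is its inverse, the restriction of $\Sigma$ to $\mathcal U\otimes\mathbb R^{p_K}$. Any two decomposable tensors in the first $K-1$ modes lie in a common $\mathcal U$, because all ranks are at least two. Lemma 2(a) now gives $\Sigma=\Sigma'\otimes\Sigma_K$.

By Step 3, for distinct $j,l<K$, the tensors $\Theta_0\times_j\xi_j$ and $\Theta_0\times_l\xi_l$ are orthogonal modulo $\mathcal U\otimes U_0$, for all values of $\xi_j$ and $\xi_l$. By density, this holds for every $\Theta_0\in\mathcal U\otimes U_0$. Taking $\Theta_0=M\otimes e_1$ shows that $M\times_j\xi_j$ and $M\times_l\xi_l$ are $\Sigma'$-orthogonal modulo $\mathcal U$, for every $M\in\mathcal U$.

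Expand any $\Theta\in\mathcal M_{\boldsymbol r}$ in a $\Sigma_K$-orthonormal basis of $U_K$. We find that $L_1,\dots,L_{K-1}$ are mutually orthogonal modulo $\mathcal C$. They are also orthogonal to $L_K$ modulo $\mathcal C$, since $\Sigma=\Sigma'\otimes\Sigma_K$. Thus the variables $\xi_1,\dots,\xi_K$ in (2.2) are independent.

**Step 6: the remaining modes split off.** Fix $j<K$, and first let $r_K<\nu$. By Step 5, conditioning on $\xi_l=0$ for all $l\ne j$ does not change $\mathbb E(D\times_j\xi_j)$. The conditioned vector is standard Gaussian on $\mathcal C\oplus L_j$. This is the tangent space at $\Theta$ of the rank-$r_j$ matrices in

$$\mathbb R^{p_j}\otimes\bigotimes_{l\ne j}U_l.$$

By (2.2), that matrix manifold has zero mean curvature on a dense set, hence everywhere. Since $r_j<\min(p_j,\prod_{l\ne j}r_l)$, Theorem 2 shows that $\Sigma$ is split on the displayed space. Varying the $U_l$ and applying Lemma 2(a) splits off mode $j$.

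If $r_K=\nu$, then $W=\mathcal U$ and the conditioning in (S4)–(S6) is vacuous. By (S6), $\xi_1,\dots,\xi_{K-1}$ are independent. By (2.2), $\mathbb E(Y\times_j\xi_j)\in L_j$. The preceding argument applies with $Y$ in place of $D$ and $\mathbb R^{p_K}$ in place of $U_K$, conditioning only on $\xi_l=0$ for $l\ne j,K$.

In both cases every mode $j<K$ splits off, so $\Sigma$ is separable.

#### S3.3 Proof that (i) implies (ii)

We use induction on $K$. Theorem 2 covers $K=2$. By Section S3.2, we may assume that $K\ge3$ and, after reordering, that $r_K=1$.

The points of $\mathcal M_{\boldsymbol r}$ are $w\otimes u$, with $w\in\mathcal M'=\mathcal M_{(r_1,\dots,r_{K-1})}$. Taking $\dot u$ in any fixed complement of $u$, we have

$$X=\dot w\otimes u+w\otimes\dot u,\qquad q(X)=q_w(\dot w)\otimes u+\dot w\otimes\dot u.$$

So (i) gives

$$\mathbb E\,q_w(\dot w)\in T_w,\qquad\mathbb E(\dot w\otimes\dot u)\in w\otimes\mathbb R^{p_K}.\tag{S9}$$

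The second condition says that $T_w\otimes u$ and $w\otimes\mathbb R^{p_K}$ are orthogonal modulo $w\otimes u$. Hence the $\Sigma$-projection of $\dot w\otimes u$ onto $w\otimes\mathbb R^{p_K}$ is a multiple of $w\otimes u$, for every $u$. A linear map for which every vector is an eigenvector is scalar. Therefore

$$\langle\dot w\otimes u,w\otimes v\rangle_\Sigma=\gamma(w,\dot w)\,\langle w\otimes u,w\otimes v\rangle_\Sigma\qquad\text{for all }u,v.\tag{S10}$$

By (S10), the form $\langle w\otimes\cdot,w\otimes\cdot\rangle_\Sigma$, normalized to have trace one, is locally constant on $\mathcal M'$. It is a rational function of the core and factors of $w$, so it is constant. Write the unnormalized form as $\psi(w)a$.

Take $a(u,u)=1$, and use the $a$-orthogonal complement of $u$. By (S10), the two summands of $X$ are then $\Sigma$-orthogonal. The first condition in (S9) says that $\langle\cdot\otimes u,\cdot\otimes u\rangle_\Sigma$ is bias-free for $\mathcal M'$. By induction, it agrees on tangent spaces with a separable form $g_u$.

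Since $w\in T_w$, we have $g_u(w,w)=\psi(w)$ on $\mathcal M'$. The closure of $\mathcal M'$ contains all decomposable tensors, and a separable quadratic form is determined by its values on them. So $g_u=g$ does not depend on $u$. Finally,

$$\|X\|_\Sigma^2=g(\dot w,\dot w)+g(w,w)\,a(\dot u,\dot u)=(g\otimes a)(X,X),$$

which is (ii).

#### S3.4 The remaining assertions

*(ii) implies (i).* Condition (2.2) involves only the restriction of $\Sigma$ to $T_\Theta$, so we may take $\Sigma=\Sigma_0$. Mode-wise whitening preserves $\mathcal M_{\boldsymbol r}$ and reduces to $\Sigma=I$, the case of Heaton et al. (2020). There $D,\xi_1,\dots,\xi_K$ are independent, so (2.2) holds.

*(ii) is equivalent to (iii).* The symmetric operators decompose as $\bigoplus_S\Lambda_S$. Here $S$ runs over sets of modes of even size, and $\Lambda_S$ is spanned by products that are skew in the modes of $S$ and symmetric elsewhere. These are irreducible, pairwise non-isomorphic representations of $\prod_kGL(p_k)$. The forms that vanish on every tangent space make up an invariant subspace, which is therefore a sum of some of the $\Lambda_S$.

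Suppose $S$ contains three rank-one modes. Any two vectors from $\mathcal C\cup L_1\cup\cdots\cup L_K$ share the same factor in at least one of these modes. The skew form vanishes on that factor. So $\Lambda_S$ vanishes on every tangent space.

Suppose instead that $S$ contains at most two rank-one modes. Let $\Xi$ have factor $J=e_1e_2^\top-e_2e_1^\top$ in the modes of $S$, and $I$ elsewhere. Let $x=e_1^{\otimes K}$. Obtain $y$ from $x$ by putting $e_2$ in the modes $k\in S$ with $r_k\ge2$. Then $x$ and $y$ lie in a common core space $\mathcal C$. Put $R=e_2e_1^\top$. According as $S$ contains no rank-one mode, one such mode $j$, or two such modes $j,l$, consider the pair

$$(x,\ y),\qquad(x,\ y\times_jR),\qquad\text{or}\qquad\big((x+y)\times_jR,\ (x+y)\times_lR\big).$$

The form $\Xi$ is nonzero on this pair. The pair is a limit of pairs tangent at a common point, since $\mathcal M_{\boldsymbol r}\cap\mathcal C$ is dense in $\mathcal C$. The invariant subspace is thus exactly $\mathcal N_{\boldsymbol r}$.

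*The last assertion.* The vector $H_\Sigma$ is a rational function of the core and factor matrices, and this parametrization is a submersion onto $\mathcal M_{\boldsymbol r}$. So $H_\Sigma$ vanishes either identically or only on a null set. This proves Theorem 1. ∎

For Corollary 1, note that $\mathcal N_{\boldsymbol r}\ne\{0\}$ exactly when $K\ge4$ and at least three ranks equal one. This gives (a). Separable covariances lie in $\Lambda_\emptyset$, so $I+\Xi$ proves (b) for any small nonzero $\Xi\in\mathcal N_{\boldsymbol r}$. In (c), $\Sigma$ is diagonal, with the sampling probabilities as entries. It lies in $\Lambda_\emptyset$, so (iii) holds exactly when these probabilities factorize. ∎

### S4. Proof of Theorem 3

Put $\delta=\sqrt{p/n}$. On the pilot half, let $\Sigma_n$ be the empirical second-moment operator and $G=n^{-1}\sum_i\varepsilon_iZ_i$.

The unit-norm matrices of rank at most $s$ have an $\epsilon$-net of size at most $(9/\epsilon)^{(2p+1)s}$ (Candès and Plan, 2011, Lemma 3.1). Bernstein's inequality and a union bound give

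$$\langle M,(\Sigma_n-\Sigma)M'\rangle=O_p(\delta),\qquad\langle G,M\rangle=O_p(\delta),\tag{S11}$$

uniformly over unit-norm $M,M'$ of rank at most four. The least squares inequality then gives $\|\widehat\Theta-\Theta^*\|_F=O_p(\delta)$.

*The pilot.* Let $\Pi$ and $\widehat\Pi$ be the Euclidean tangent projections at $\Theta^*$ and $\widehat\Theta$. Their difference has operator norm $O_p(\delta)$. The normal equations are $\widehat\Pi\{\Sigma_n(\widehat\Theta-\Theta^*)-G\}=0$. For a unit-norm $M\in T_{\Theta^*}$, the matrix $M-\widehat\Pi M$ has rank at most two and norm $O_p(\delta)$. Since $\Sigma$ commutes with $\Pi$, (S11) gives

$$\Pi(\widehat\Theta-\Theta^*)=\Sigma^{-1}\Pi G+O_p(\delta^2)=n^{-1}\|\varepsilon\|X+O_p(\delta^2)$$

in Frobenius norm, with $X$ standard Gaussian on $T_{\Theta^*}$.

Write $X=x_0uu^\top+x_1u^\top+ux_2^\top$ with $x_1,x_2\perp u$. Then

$$\|X\|_\Sigma^2=(1+\tau)x_0^2+\|x_1\|^2+\|x_2\|^2+2\tau x_1^\top x_2.$$

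The $p-1$ coordinate pairs of $(x_1,x_2)$ are therefore i.i.d., with cross-covariance $-\tau/(1-\tau^2)$.

Write the unit singular vectors of $\widehat\Theta$ as $\widehat u=c_1u+a_1$ and $\widehat v=c_2u+a_2$, with $a_i\perp u$ and $c_i\ge0$. Then $\|a_i\|=O_p(\delta)$, and the law of large numbers gives

$$\lambda^2a_1^\top a_2=-\frac{\tau\sigma^2}{1-\tau^2}\,\delta^2+o_p(\delta^2).\tag{S12}$$

*The stochastic term.* The oracle direction is $\Phi=P_{\Sigma,\Theta^*}\Sigma^{-1}I_p=uu^\top/(1+\tau)$. Moreover,

$$\widehat\Phi=(\widehat\Pi\Sigma\widehat\Pi+I-\widehat\Pi)^{-1}\widehat\Pi I_p,\qquad\widehat\Pi I_p=\widehat u\widehat u^\top+\widehat v\widehat v^\top-\widehat u\widehat u^\top\widehat v\widehat v^\top.$$

Hence $\|\widehat\Phi-\Phi\|_F=O_p(\delta)$, and $\widehat V\to V=\sigma^2/(1+\tau)$ in probability. By Proposition 1(a) and Gaussian fourth moments,

$$\widehat\Delta_A^{(1)}-\Delta_A-\mathrm{Fe}_A-n^{-1}\sum_i\langle\Phi,Z_i\rangle\varepsilon_i$$

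has conditional mean zero and conditional variance $O_p(\delta^2/n)$. It is thus $o_p(n^{-1/2})$. Summing over both halves, define

$$G_N=(NV)^{-1/2}\sum_{i=1}^N\langle\Phi,Z_i\rangle\varepsilon_i\xrightarrow{d}N(0,1).$$

*The feasibility term.* Put

$$R=(I-\widehat\Pi)\Theta^*=\lambda(\|a_1\|^2u-c_1a_1)(\|a_2\|^2u-c_2a_2)^\top.$$

Since $(I-\widehat P)\Theta^*=(I-\widehat P)R$,

$$\mathrm{Fe}_A=\langle\widehat\Phi,R\rangle_\Sigma-\lambda\big(c_1c_2\,a_1^\top a_2+\|a_1\|^2\|a_2\|^2\big).\tag{S13}$$

We have $\|R\|_F=O_p(\delta^2)$ and $\langle\Phi,R\rangle_\Sigma=u^\top Ru=O_p(\delta^4)$. The first term in (S13) is therefore $O_p(\delta^3)$. By (S12), on each half,

$$\mathrm{Fe}_A=\frac{\tau\sigma^2}{\lambda(1-\tau^2)}\,\delta^2+o_p(\delta^2).$$

Substituting $\delta^2=2p/N$ and multiplying by $(N/\widehat V)^{1/2}$ proves (b).

If $\tau=0$, the first term in (S13) is exactly zero. The fitted least squares vector is almost surely unique, and by (S11) it determines $\widehat\Theta$ with probability tending to one. The law of the data is invariant under $Z_i\mapsto OZ_i$, for orthogonal $O$ fixing $u$. This map rotates $a_1$ and leaves $a_2$ unchanged, so $a_1^\top a_2=O_p(\delta^2p^{-1/2})$. Hence

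$$\sqrt N\,\mathrm{Fe}_A=O_p\big(\sqrt{p/N}+p^2N^{-3/2}\big),$$

which proves (a). ∎
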